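\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{remark}[prop]{Remark}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{definition}[prop]{Definition}

\begin{document}

\title{Dimension-free cumulant bounds for\\ information functionals of regular sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ be an isotropic sum of independent centered vectors $X_i\in\R^d$. Suppose that the laws of $4k^2$ disjoint partial sums are Lipschitz, in total variation, under translations. We expand the score of $W$ in its cumulants up to order $k$. The mean square error is of the optimal order $L_{2k}=\sum_iE|X_i|^{2k}$, with a constant that depends only on $k$ and on the Lipschitz bound. When $L_{2k}\le1$, the standardised Fisher information and the relative entropy of $W$ are comparable, up to this error, with the sum of the squared Hilbert--Schmidt norms of the cumulants of orders $3,\dots,k$. No Stein matrix or Poincar\'e inequality is needed. In particular, take $n$ i.i.d.\ isotropic vectors $Y_i$ with Fisher information matrix bounded in operator norm, $E|Y_1|^{2k}=O(d^k)$ and $d=o(n^{1-1/k})$. Their normalised sum satisfies the central limit theorem in total variation, in entropy or in Fisher information if and only if these finitely many cumulants tend to zero.
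\end{abstract}

\section{Introduction}

Let $W=X_1+\dots+X_n$ be a sum of independent centered random vectors in $\R^d$, with identity covariance and score $\rho_W$. The \emph{standardised Fisher information} $J_{st}(W)=E|\rho_W+W|^2$ is a strong measure of the distance from $W$ to a standard Gaussian vector $Z$: it controls both relative entropy and total variation. The \emph{cumulant tensors} $K_j(W)$, $j\ge3$, look like a much weaker measure, but they can be computed one summand at a time. In this paper we show that, for regular sums, finitely many cumulants determine the size of $J_{st}(W)$ up to a Lyapunov remainder, uniformly in the dimension.

Our starting point is the formula of Nourdin, Peccati and Swan \cite{NPS}, which represents the score of a sum by pairing the Stein matrix of one summand with the score of another. It gives the rate $1/n$ for sums smoothed by an independent Gaussian, provided that a square integrable Stein matrix exists. Many smooth laws have none; on the line, a gap in the support rules it out. We replace the Stein matrix by an exchange: one summand is resampled, and a regular partial sum absorbs the displacement. Iterating this exchange expands the score to any order (Theorem \ref{th:exp}).

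The resulting bounds read as follows. For $k\ge2$ put
\begin{equation}\label{eq:CL}
\CC_k(W)=\sum_{j=3}^k\frac{\|K_j(W)\|^2}{(j-1)!},\qquad L_{2k}=\sum_{i=1}^nE|X_i|^{2k},
\end{equation}
where $\|\cdot\|$ is the Hilbert--Schmidt norm and $\CC_2=0$. If the sum is $(k,\beta)$-regular (Definition \ref{def:reg}) and $L_{2k}\le1$, then
\begin{equation}\label{eq:main}
c\,\CC_k(W)\le 2D(W\|Z)\le J_{st}(W)\le C\beta^{2k}\big(\CC_k(W)+L_{2k}\big),
\end{equation}
where $c,C>0$ depend only on $k$. Regularity holds, for instance, for $n\ge4k^2$ i.i.d.\ summands whose Fisher information matrix is bounded in operator norm before normalisation. If also $|X_i|$ is of order $\sqrt{d/n}$ in $L^{2k}$, then $L_{2k}$ is of order $d^k/n^{k-1}$. For such sums, taking $k$ large gives a necessary and sufficient condition for the central limit theorem in any range $d\le n^{1-\varepsilon}$. This goes well past the classical range $d^2=o(n)$ (see \cite{Por}).

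Earlier information theoretic bounds are mainly of two kinds. Those of the first kind assume a Poincar\'e inequality or a Stein matrix. They include \cite{JB,ABBN,Dung} on the line, \cite{CFP,BG} in $\R^d$, the faster rates of \cite{Fathi} under matching moments, and the recent works \cite{DWX,DF}, the last of which obtains the rate $1/n$ with dimension-free constants. Those of the second kind assume only moments and smoothness, but fix the dimension. Bobkov, Chistyakov and G\"otze expanded the entropy of i.i.d.\ sums in fixed dimension \cite{BCG1} and their Fisher information on the line \cite{BCG2}. They also bounded the entropy of non-identically distributed sums on the line by a multiple of $L_4$ \cite{BCG3}. Inequality \eqref{eq:main} has assumptions of the second kind and dimension-free constants, and it is two-sided. We know of no earlier result of this form.

Several ingredients have precedents. Expansions of $E[W\varphi(W)]$ in cumulants, for smooth $\varphi$, go back to Barbour \cite{Bar}; here the remainder is controlled by the $L^2$ norm of $\varphi(W)$ alone. Bonis \cite{Bon} used exchangeable pairs to represent the score after Gaussian smoothing; see \cite{FSWW} for recent Wasserstein bounds. Bobkov \cite{Bob} showed that convolutions of densities of bounded variation have scores with high moments, and Lemma \ref{lem:w} contains a version of this fact. The weight in that lemma is modelled on the Metropolis acceptance rule.

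Section \ref{sec:def} contains the definitions and Section \ref{sec:rep} the representation of the score. In Section \ref{sec:bounds} we prove \eqref{eq:main}, together with a Lindeberg bound that needs only second moments. Section \ref{sec:edge} gives exact asymptotics for i.i.d.\ sums and shows that the remainder is optimal.

\section{Scores, cumulants and regular sums}\label{sec:def}

Fix $k\ge2$. Throughout, $X_1,\dots,X_n$ are independent and centered, their sum $W$ has covariance $Id$, and $Z$ is an independent standard Gaussian vector. The letters $c,C$ denote positive constants that depend only on $k$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable or vector, and $\|\cdot\|_1$ for the norm of $L^1(dx)$. If $T$ and $S$ are tensors of orders $j+1$ and $j$, then $T[S]\in\R^d$ is their contraction over the last $j$ indices of $T$. The cumulants of a vector $Y$ are the symmetric tensors defined by the formal series
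\[
\log Ee^{\theta\cdot Y}=\sum_j\langle K_j(Y),\theta^{\otimes j}\rangle/j!,
\]
up to the order at which moments exist.

\begin{definition}
Let $V$ have a density $f$ whose weak derivatives up to order $j$ are integrable. Its \emph{$j$-th score} is the random tensor $\rho_V^{(j)}=(\nabla^jf/f)(V)$. We write $\rho_V=\rho_V^{(1)}$ and $J(V)=E[\rho_V\rho_V^T]$.
\end{definition}

These derivatives vanish a.e.\ on $\{f=0\}$. Hence $\rho_V^{(j)}$ is the function of $V$ that satisfies $E[\rho_V^{(j)}\varphi(V)]=(-1)^jE[\nabla^j\varphi(V)]$ for all test functions $\varphi$. If $W=U+V_1+\dots+V_l$ with independent terms, it follows that
\begin{equation}\label{eq:prod}
\rho_W^{(j_1+\dots+j_l)}=E\big[\rho_{V_1}^{(j_1)}\otimes\dots\otimes\rho_{V_l}^{(j_l)}\,\big|\,W\big].
\end{equation}

We set $J_{st}(W)=\infty$ if $W$ has no square integrable score. With $W_t=\sqrt t\,W+\sqrt{1-t}\,Z$, we shall use the standard facts (see \cite{NPS,NPS2})
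\begin{equation}\label{eq:facts}
D(W\|Z)=\int_0^1\frac{J_{st}(W_t)}{2t}\,dt,\qquad J_{st}(W_t)\le tJ_{st}(W),\qquad 4d_{TV}(W,Z)^2\le2D(W\|Z)\le J_{st}(W).
\end{equation}

\begin{definition}\label{def:reg}
Let $\beta\ge1$. A random vector is \emph{$\beta$-regular} if it has a density $f$ with $\|f(\cdot+h)-f\|_1\le\beta|h|$ for all $h\in\R^d$. The sum $W$ is \emph{$(k,\beta)$-regular} if there are $4k^2$ disjoint subsets of $\{1,\dots,n\}$, called blocks, whose partial sums are $\beta$-regular.
\end{definition}

By Cauchy--Schwarz, $J(V)\preceq\beta^2Id$ implies that $V$ is $\beta$-regular. The individual summands of a regular sum may be singular or discrete.

\begin{prop}\label{prop:reg}
Let $X_i=B_iY_i$, where the $B_i$ are matrices and the $Y_i$ are independent centered isotropic vectors, of any dimensions, with $J(Y_i)\preceq\kappa Id$. Suppose either that $B_i=Id/\sqrt n$ and $n\ge4k^2$, or that $\max_iE|X_i|^2\le c$ for a small enough $c$. Then $W$ is $(k,\beta)$-regular with $\beta^2=8k^2\kappa$.
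\end{prop}
\noindent{\it Proof}.
Let $r=4k^2$. We first find $r$ disjoint blocks $I$ such that $\Sigma_I=\sum_{i\in I}B_iB_i^T\succeq Id/(2r)$. In the first case, take blocks of size $\lfloor n/r\rfloor$. In the second case, use the following theorem (\cite{MSS} in rank one, \cite{Bra} in general). Positive semidefinite matrices with sum $Id$ and traces at most $\epsilon$ can be split into $r$ classes, each with sum at most $r^{-1}(1+\sqrt{r\epsilon})^2Id$. Subtracting $r-1$ of the classes from $Id$ gives the required lower bound when $\epsilon$ is small.

Integration by parts shows that $V=\sum_{i\in I}X_i$ has score $\Sigma_I^{-1}E[\sum_{i\in I}B_i\rho_{Y_i}\,|\,V]$. Hence $J(V)\preceq\kappa\Sigma_I^{-1}\preceq2r\kappa\, Id$.
\qed

\section{Representation formulae}\label{sec:rep}

We would like to translate a vector $V$ by reweighting its law. The likelihood ratio cannot do this, since a translation may leave the support. The next lemma provides a bounded and reversible substitute with the right Taylor expansion.

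\begin{lemma}\label{lem:w}
Let $m=2k+1$, and let $V$ be a sum of $m$ independent $\beta$-regular vectors, with density $f$. Then $V$ has scores up to order $m-1$. Put $s_0=1$ and
\[
s_j(h)=\frac{(-1/2)^j}{j!}\,\langle\rho_V^{(j)},h^{\otimes j}\rangle .
\]
There are functions $q_h=q_{-h}$ and a measurable weight $w(v,h)\in[0,m]$ such that $f(v)w(v,h)=q_h(v-h/2)$ and, for $1\le r\le k$,
\begin{equation}\label{eq:w}
\|s_r(h)\|_2\le C(\beta|h|)^r,\qquad
\Big\|w(V,h)-\sum_{j<r}s_j(h)\Big\|_2\le C(\beta|h|)^{r-1}\min(1,\beta|h|).
\end{equation}
In particular $J(V)\preceq C\beta^2Id$.
\end{lemma}
\noindent{\it Proof}.
Write $f=f_1*\dots*f_m$. Each directional derivative $\partial_hf_l$ is a measure of total variation at most $\beta|h|$. Thus the derivatives of $f$ of order less than $m$ are integrable, and $\partial_h^mf$ has total variation at most $(\beta|h|)^m$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
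\Big\|f(\cdot-h/2)-\sum_{j<m}\frac{(-1/2)^j}{j!}\partial_h^jf\Big\|_1\le(\beta|h|)^m .
\end{equation}

Next split $f_l=g_l+u_l$ with $g_l=\min(f_l,f_l(\cdot+h))$, so that $u_l\ge0$ and $\|u_l\|_1\le\beta|h|$. Telescoping,
\[
f=u_1*\dots*u_m+\sum_{l=1}^mu_1*\dots*u_{l-1}*g_l*f_{l+1}*\dots*f_m\le u_1*\dots*u_m+mf(\cdot+h).
\]
Hence $\|(f-mf(\cdot+h))_+\|_1\le(\beta|h|)^m$. Define
\[
q_h(x)=\min\{f(x),\,mf(x+h/2),\,mf(x-h/2)\},\qquad w(v,h)=q_h(v-h/2)/f(v),
\]
with $w=0$ where $f(v)=0$. Then $0\le w\le m$ and $\|f-q_h\|_1\le(\beta|h|)^m$. Together with \eqref{eq:taylor}, this yields
\begin{equation}\label{eq:L1}
E|\Delta(h)|\le2(\beta|h|)^m,\qquad\text{where }\Delta(h)=w(V,h)-\sum_{j<m}s_j(h).
\end{equation}

Fix a unit vector $e$ and $t>0$. For $l=1,\dots,m$ we have $\sum_{j<m}l^j\,t^js_j(e)=w(V,lte)-\Delta(lte)$. Inverting this Vandermonde system gives
\[
t^j|s_j(e)|\le C\Big(1+\sum_{l=1}^m|\Delta(lte)|\Big),\qquad j<m.
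\]
Let $M=\max_{1\le j<m}|s_j(e)|^{1/j}$. By \eqref{eq:L1} and Markov's inequality, $P(M>C/t)\le C(\beta t)^m$ for every $t>0$. Since $m>2k$, we get $EM^{2k}\le C\beta^{2k}$. This proves the first bound in \eqref{eq:w}.

Let $h=te$ and $R=w(V,h)-\sum_{j<r}s_j(h)$. If $\beta t>1$, the triangle inequality gives $\|R\|_2\le C(\beta t)^{r-1}$. Suppose that $\beta t\le1$. On $\{tM>1\}$ we have $|R|\le2m(tM)^r$. On $\{tM\le1\}$ we have $|\Delta(h)|\le2m$ and $|R|\le|\Delta(h)|+m(tM)^r$. Therefore
\[
ER^2\le C\,E(tM)^{2r}+C\,E|\Delta(h)|\le C(\beta t)^{2r}.
\]
This proves the second bound.
\qed

The following identity takes the place of the integration by parts formula of \cite{NPS}.

\begin{lemma}[Exchange formula]\label{lem:ex}
Let $V$ and $w$ be as in Lemma \ref{lem:w}, and let $X$ be independent of $V$, with law $\mu$. For $F\in L^1(\mu)$ put $\mu(F)=\int Fd\mu$ and
\[
\TT F(x)=\int\big(F(x)-F(x')\big)\big(1-w(V,x'-x)\big)\,\mu(dx').
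\]
Then $E[F(X)\,|\,X+V]=\mu(F)+E[\TT F(X)\,|\,X+V]$.
\end{lemma}
\noindent{\it Proof}.
Let $\varphi$ be bounded and measurable. After the change of variable $y=x+v$, the expectation $E[(F(X)-\mu(F)-\TT F(X))\varphi(X+V)]$ becomes
\[
\iiint\big(F(x)-F(x')\big)\,q_{x'-x}\Big(y-\frac{x+x'}2\Big)\varphi(y)\,dy\,\mu(dx)\,\mu(dx').
\]
The integrand is antisymmetric in $(x,x')$, so the integral vanishes.
\qed

To add up the errors without losing a power of $d$, we use a form of Bessel's inequality. If $\mu_i$ is the law of $X_i$ and $g_i\in L^2(\mu_i)$, then
\begin{equation}\label{eq:bessel}
\Big|\sum_i\int x\,g_i(x)\,\mu_i(dx)\Big|^2\le\sum_i\int g_i^2\,d\mu_i .
\end{equation}
To see this, take the scalar product with a unit vector $e$, apply Cauchy--Schwarz, and use $\sum_iE(e\cdot X_i)^2=1$.

\begin{theorem}\label{th:exp}
If $W$ is $(k,\beta)$-regular and $L_{2k}<\infty$, then
\begin{equation}\label{eq:exp}
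\rho_W+W=\sum_{j=2}^{k-1}\frac{(-1)^j}{j!}K_{j+1}(W)\big[\rho_W^{(j)}\big]+\mathcal R,\qquad E|\mathcal R|^2\le C\beta^{2k}L_{2k}.
\end{equation}
\end{theorem}
\noindent{\it Proof}.
Since $2(k-1)m\le4k^2$, we can split $\{1,\dots,n\}$ into two sets, each containing $(k-1)m$ blocks. Let $I$ be either of them. We shall prove that
\begin{equation}\label{eq:half}
\Big\|\sum_{i\in I}\Big(E[X_i|W]-\sum_{j=1}^{k-1}\frac{(-1)^j}{j!}K_{j+1}(X_i)\big[\rho_W^{(j)}\big]\Big)\Big\|_2^2\le C\beta^{2k}L_{2k}.
\end{equation}
The theorem follows by adding the two estimates, because cumulants are additive and $K_2(W)=Id$.

Group the blocks outside $I$ into independent vectors $V_1,\dots,V_{k-1}$, each a sum of $m$ block sums. Let $w_l$ and $s_{l,j}$ be attached to $V_l$ by Lemma \ref{lem:w}, and put $a_l(h)=1-w_l(V_l,h)$. We fix $i\in I$ and write $X=X_i$, $\mu=\mu_i$ and $\delta=(E|X|^{2k})^{1/(2k)}$. The index $i$ is restored when we sum over $I$.

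\emph{Step 1: iteration.} Let $\TT_l$ be the operator of Lemma \ref{lem:ex} for $V_l$. Put $F_0(x)=x$ and $F_l=\TT_lF_{l-1}$, so that $F_l$ is a random function depending on $V_1,\dots,V_l$. Apply Lemma \ref{lem:ex} conditionally on all summands other than $X$ and those of $V_l$. This gives
\[
E[F_{l-1}(X)|W]=E[\mu(F_{l-1})+F_l(X)|W].
\]
As $\mu(F_0)=0$, we obtain
\begin{equation}\label{eq:iter}
E[X|W]=E\Big[\sum_{l=1}^{k-1}\mu(F_l)+N\,\Big|\,W\Big],\qquad N=F_{k-1}(X)-\mu(F_{k-1}).
\end{equation}
We have $\|a_l(h)\|_2\le C\beta|h|$, and $a_l$ is independent of $F_{l-1}$. Minkowski's inequality and induction give $\|F_l(x)\|_2\le C\beta^l(|x|+\delta)^{l+1}$. Hence $E|N|^2\le C\beta^{2k-2}\delta^{2k}$. Given $V_1,\dots,V_{k-1}$, the vectors $N_i$, $i\in I$, are independent and centered. Consequently
\begin{equation}\label{eq:N}
E\Big|\sum_{i\in I}N_i\Big|^2\le C\beta^{2k-2}L_{2k}.
\end{equation}

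\emph{Step 2: the averaged terms.} The adjoint of $\TT_l$ with respect to $\mu$ is
\[
\TT_l^*G(x)=\int\big(G(x)a_l(x'-x)-G(x')a_l(x-x')\big)\,\mu(dx').
\]
Thus $\mu(F_l)=\int x\,G_l(x)\,\mu(dx)$, with the scalar function $G_l=\TT_1^*\cdots\TT_l^*1$. Written out, $G_l(x)$ is a signed sum of $2^l$ integrals
\[
\int a_1(h_1)\cdots a_l(h_l)\,\mu(dx_1)\cdots\mu(dx_l),
\]
in which each $h_r$ is a difference of two of the points $x,x_1,\dots,x_l$. Put $H=|x|+\sum_r|x_r|$. We claim that
\begin{equation}\label{eq:prodexp}
\Big\|\prod_{r=1}^la_r(h_r)-(-1)^l\!\!\sum_{\substack{j_1,\dots,j_l\ge1\\ j_1+\dots+j_l<k}}\ \prod_{r=1}^ls_{r,j_r}(h_r)\Big\|_2\le C(\beta H)^k .
\end{equation}
To see this, expand the factors one after another by \eqref{eq:w}. Once the orders $j_1,\dots,j_{r-1}$ have been chosen, expand $a_r$ with a remainder of order $k-(j_1+\dots+j_{r-1})-(l-r)$, and bound each later factor by $C\beta H$. The factors are independent, so their $L^2$ norms multiply. Every error term has total order $k$, which proves \eqref{eq:prodexp}.

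It follows that $\sum_{l=1}^{k-1}G_l=Q+R$, where $Q$ collects the products of the $s_{r,j}$ and $\|R(x)\|_2\le C\beta^k(|x|+\delta)^k$. Apply \eqref{eq:bessel} for each value of $(V_1,\dots,V_{k-1})$ and take expectations:
\begin{equation}\label{eq:R}
E\Big|\sum_{i\in I}\int x\,R_i(x)\,\mu_i(dx)\Big|^2\le\sum_{i\in I}\int E[R_i(x)^2]\,\mu_i(dx)\le C\beta^{2k}L_{2k}.
\end{equation}

\emph{Step 3: identification of the main terms.} The vector $\int xQ\,d\mu$ is a finite sum of deterministic tensors contracted with products $\rho_{V_1}^{(j_1)}\otimes\dots\otimes\rho_{V_l}^{(j_l)}$. By \eqref{eq:prod},
\[
E\Big[\int xQ\,d\mu\,\Big|\,W\Big]=\sum_{j=1}^{k-1}\Lambda_j\big[\rho_W^{(j)}\big],
\]
where $\Lambda_j$ depends only on $\mu$ and may be taken symmetric in its last $j$ indices. Moreover, $\sum_j\Lambda_j[\theta^{\otimes j}]$ is the expression obtained from $\int xQ\,d\mu$ by replacing every $\rho^{(j)}_{V_r}$ with $\theta^{\otimes j}$.

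To compute it, take $\theta$ purely imaginary and repeat Steps 1 and 2 with every $w_l(V_l,h)$ replaced by $e^{-\theta\cdot h/2}$. The Taylor terms of this weight are the $s_j(h)$ with $\theta^{\otimes j}$ in place of $\rho^{(j)}_V$, and \eqref{eq:w} holds with $|\theta|$ in place of $\beta$. The function $e^{-\theta\cdot x}e^{-\theta\cdot(x'-x)/2}$ is symmetric in $(x,x')$. So the exchange formula holds in the form
\[
E[F(X)e^{-\theta\cdot X}]=E[(\mu(F)+\TT F(X))e^{-\theta\cdot X}].
\]
The analogue of \eqref{eq:iter} is therefore
\[
E[Xe^{-\theta\cdot X}]=\Big(\sum_{j=1}^{k-1}\Lambda_j[\theta^{\otimes j}]+O(|\theta|^k)\Big)E[e^{-\theta\cdot X}]+E[Ne^{-\theta\cdot X}].
\]
Here $N$ is centered and $\|N\|_2=O(|\theta|^{k-1})$, so the last term is $O(|\theta|^k)$ as $\theta\to0$. On the other hand, by the definition of cumulants,
\[
\frac{E[Xe^{-\theta\cdot X}]}{E[e^{-\theta\cdot X}]}=\sum_{j=1}^{k-1}\frac{(-1)^j}{j!}K_{j+1}(X)[\theta^{\otimes j}]+O(|\theta|^k).
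\]
Hence $\Lambda_j=(-1)^jK_{j+1}(X)/j!$. Now \eqref{eq:half} follows from \eqref{eq:iter}, \eqref{eq:N}, \eqref{eq:R} and Jensen's inequality.
\qed

\section{Information bounds for sums of random vectors}\label{sec:bounds}

The upper bound in \eqref{eq:main} is now immediate, and does not require $L_{2k}\le1$.

\begin{theorem}\label{th:up}
If $W$ is $(k,\beta)$-regular and $L_{2k}<\infty$, then
\[
J_{st}(W)\le C\Big(\sum_{j=3}^k\beta^{2j-2}\|K_j(W)\|^2+\beta^{2k}L_{2k}\Big).
\]
\end{theorem}
\noindent{\it Proof}.
Take $V_1,\dots,V_{k-1}$ as in the previous proof. By \eqref{eq:prod}, $\rho_W^{(j)}=E[\rho_{V_1}\otimes\dots\otimes\rho_{V_j}|W]$ for $j<k$. The second moment operator of this tensor product is $J(V_1)\otimes\dots\otimes J(V_j)\preceq C\beta^{2j}Id$. Hence $E|T[\rho_W^{(j)}]|^2\le C\beta^{2j}\|T\|^2$ for every tensor $T$ of order $j+1$. Insert this into \eqref{eq:exp}.
\qed

For $k=2$ we get $J_{st}(W)\le C\beta^4\sum_iE|X_i|^4$, with an absolute constant $C$. In this case the fourth moments can be truncated, which gives a dimension-free form of Lindeberg's theorem.

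\begin{theorem}\label{th:lind}
If $W$ is $(2,\beta)$-regular, then
\[
J_{st}(W)\le C\beta^2\sum_iE\big[|X_i|^2\min(1,\beta^2|X_i|^2)\big],
\]
where $C$ is an absolute constant.
\end{theorem}
\noindent{\it Proof}.
We follow the proof of Theorem \ref{th:exp} with $k=2$, keeping the minimum in \eqref{eq:w}. Let $\psi(x)=|x|^2\min(1,\beta^2|x|^2)$, and let $X'$ be an independent copy of $X$. Jensen's inequality and \eqref{eq:w} with $r=1$ give $E|N|^2\le E|F_1(X)|^2\le CE\psi(X-X')$. By \eqref{eq:w} with $r=2$,
\[
G_1(x)=-x\cdot\rho_{V_1}+R(x),\qquad\int E[R^2]\,d\mu\le C\beta^2E\psi(X-X').
\]
The main term of $\int xG_1d\mu$ is $-K_2(X)[\rho_{V_1}]$, whose conditional expectation given $W$ is $-K_2(X)[\rho_W]$. Finally $\psi(x-x')\le16(\psi(x)+\psi(x'))$. Summing over $i$ as in \eqref{eq:N} and \eqref{eq:R} completes the proof.
\qed

We turn to the converse, which needs no regularity. The \emph{Appell polynomials} of $W$ (see \cite{AT}) are the symmetric tensor valued polynomials $A_j$ defined by the formal identity
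\[
\sum_j\langle A_j(x),\theta^{\otimes j}\rangle/j!=e^{\theta\cdot x}/Ee^{\theta\cdot W}.
\]
We have $A_1(x)=x$ and $EA_j(W)=0$ for $j\ge1$. The partial derivatives of the entries of $A_j$ are linear combinations of entries of $A_{j-1}$. Multiplying two generating series and taking expectations gives the diagram formula
\begin{equation}\label{eq:diag}
E[A_a(W)\otimes A_b(W)]=\sum_\pi\bigotimes_{p\in\pi}K_{|p|}(W).
\end{equation}
The sum runs over the partitions $\pi$ of the $a+b$ indices in which every part meets both the first $a$ and the last $b$ indices.

\begin{lemma}\label{lem:app}
Suppose that $L_{2k}\le1$, and put $\varepsilon=L_{2k}^{1/(2k-2)}$. For $1\le a,b\le k$ and symmetric tensors $S,T$ of orders $a,b$,
\[
\big|E[\langle S,A_a(W)\rangle\langle T,A_b(W)\rangle]-a!\,1_{\{a=b\}}\langle S,T\rangle\big|\le C\varepsilon\|S\|\|T\|.
\]
The same holds for $W_t$, $0<t<1$, with its own Appell polynomials and the same $\varepsilon$.
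\end{lemma}
\noindent{\it Proof}.
We first show that, for arbitrary tensors $S,T$ of orders $a,b\le k$,
\begin{equation}\label{eq:flat}
|\langle K_{a+b}(W),S\otimes T\rangle|\le C\varepsilon^{a+b-2}\|S\|\|T\|.
\end{equation}
By the moment--cumulant formula, $K_{a+b}(X_i)$ is a fixed linear combination of tensors $E[X_{i,1}\otimes\dots\otimes X_{i,a+b}]$. Here the $X_{i,r}$ are chosen, with repetitions, among independent copies of $X_i$. By Cauchy--Schwarz it suffices to prove that
\[
\sum_iE\langle S,X_{i,1}\otimes\dots\otimes X_{i,a}\rangle^2\le C\varepsilon^{2a-2}\|S\|^2.
\]
Let $H_i=\max_{r\le a}|X_{i,r}|$, and let $Sx$ denote the contraction of $S$ with $x$ in the first index. On $\{H_i\le\varepsilon\}$ the square is at most $\varepsilon^{2a-2}\|SX_{i,1}\|^2$, and $\sum_iE\|SX_i\|^2=\|S\|^2$. On $\{H_i>\varepsilon\}$ it is at most $\varepsilon^{2a-2k}H_i^{2k}\|S\|^2$, and $\sum_iEH_i^{2k}\le k\varepsilon^{2k-2}$. This proves \eqref{eq:flat}.

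In \eqref{eq:diag}, partitions into pairs occur only when $a=b$, and they contribute $a!\langle S,T\rangle$. Every other partition has a part of size at least $3$. The corresponding bilinear form is a tensor product of forms of the type \eqref{eq:flat}, so its operator norm is at most $C\varepsilon$. For the last assertion, note that $K_2(W_t)=Id$ and $K_j(W_t)=t^{j/2}K_j(W)$ for $j\ge3$, so \eqref{eq:flat} persists.
\qed

\begin{theorem}\label{th:low}
If $L_{2k}\le1$ and $\varepsilon=L_{2k}^{1/(2k-2)}$, then
\[
J_{st}(W)\ge\frac{\CC_k(W)}{1+C\varepsilon},\qquad D(W\|Z)\ge\frac{\CC_k(W)}{2k(1+C\varepsilon)},\qquad d_{TV}(W,Z)\ge c\min(1,\CC_k(W)).
\]
\end{theorem}
\noindent{\it Proof}.
Write $K_j=K_j(W)$ and consider the vector field $\varphi=\sum_{j=2}^{k-1}K_{j+1}[A_j]/j!$. We have $E[\mathrm{div}\,\varphi(W)]=0$. Formula \eqref{eq:diag} with $a=1$ gives $E[W\cdot\varphi(W)]=\CC_k(W)$. Lemma \ref{lem:app}, applied to each coordinate of $\varphi$, gives $E|\varphi(W)|^2\le(1+C\varepsilon)\CC_k(W)$. If $J_{st}(W)<\infty$, integration by parts (justified by a cutoff) yields
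\[
\CC_k(W)=E[(\rho_W+W)\cdot\varphi(W)]\le\sqrt{J_{st}(W)}\sqrt{(1+C\varepsilon)\CC_k(W)}.
\]
This is the first inequality. It also applies to $W_t$, and $\CC_k(W_t)\ge t^k\CC_k(W)$. The second inequality follows from \eqref{eq:facts}.

For the third, let $b_j=EA_j(Z)$, so that
\begin{equation}\label{eq:b}
\sum_j\langle b_j,\theta^{\otimes j}\rangle/j!=\exp\Big(-\sum_{j\ge3}\langle K_j,\theta^{\otimes j}\rangle/j!\Big).
\end{equation}
In particular $b_0=1$ and $b_1=b_2=0$. Put $B=\sum_{j=3}^k\|b_j\|^2$. For $3\le j\le k$, let $F=\langle b_j,A_j\rangle$. Then $EF(W)=0$ and $EF(Z)=\|b_j\|^2$, and Lemma \ref{lem:app} gives $EF(W)^2\le C\|b_j\|^2$. By the generating series, $A_j$ is the symmetrisation of $\sum_l\binom jl\,b_l\otimes He_{j-l}$, where $He_r$ is the Hermite tensor of order $r$. Hence $EF(Z)^2\le C\|b_j\|^2(1+B)$.

Let $p$ and $q$ be densities of $W$ and $Z$ with respect to a common measure. Write $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and use $(\sqrt p-\sqrt q)^2\le|p-q|$. Cauchy--Schwarz gives
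\[
(EF(W)-EF(Z))^2\le4\,d_{TV}(W,Z)\big(EF(W)^2+EF(Z)^2\big).
\]
Thus $\|b_j\|^2\le C(1+B)d_{TV}(W,Z)$. Summing over $j$, we get $d_{TV}(W,Z)\ge c\min(1,B)$. Taking logarithms in \eqref{eq:b} expresses $K_j$ as a fixed linear combination of symmetrised tensor products of $b_3,\dots,b_j$. So $B\le1$ implies $\CC_k(W)\le CB$, and the proof is complete.
\qed

Theorems \ref{th:up} and \ref{th:low} prove \eqref{eq:main}. With \eqref{eq:facts}, they also give the following criterion.

\begin{cor}\label{cor:crit}
Fix $k$ and $\beta$. Consider a sequence of $(k,\beta)$-regular sums, in arbitrary dimensions, with $L_{2k}\to0$. The following are equivalent:
\begin{enumerate}
\item $d_{TV}(W,Z)\to0$;
\item $D(W\|Z)\to0$;
\item $J_{st}(W)\to0$;
\item $\|K_j(W)\|\to0$ for $3\le j\le k$.
\end{enumerate}
\end{cor}

\begin{remark}{\rm
The corollary applies to the projections of product measures studied, under a spectral gap, in \cite{BG}. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ standardised real variables with finite Fisher information, finite moment of order $2k$, and cumulants $\gamma_j$. Let $W=\sum_i\xi_iv_i$ with $\sum_iv_iv_i^T=Id$, and suppose that $\sum_i|v_i|^{2k}\to0$. By Proposition \ref{prop:reg} these sums are eventually regular. So $d_{TV}(W,Z)\to0$ if and only if $\gamma_j^2\sum_{i,l}(v_i\cdot v_l)^j\to0$ for $3\le j\le k$.
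}\end{remark}

\section{Connection with Edgeworth expansions}\label{sec:edge}

In fixed dimension, the leading terms of the entropy and Fisher information of an i.i.d.\ sum are read off from the Edgeworth expansion \cite{BCG1,BCG2}. When $d$ grows with $n$, a cumulant of higher order can dominate all the lower ones. The next theorem gives the leading term in this setting. It does not depend on the regularity constant.

\begin{theorem}\label{th:iid}
Fix $k\ge3$ and $\kappa$. For each $n$, let $Y=Y^{(n)}$ be a centered isotropic vector in $\R^{d_n}$ with $J(Y)\preceq\kappa Id$ and $E|Y|^{2k}=o(n^{k-1})$. Let $W$ be the normalised sum of $n$ independent copies of $Y$.
\begin{enumerate}
\item Convergence of $W$ to the Gaussian in total variation, in relative entropy or in Fisher information holds if and only if $\|K_j(Y)\|^2=o(n^{j-2})$ for $3\le j\le k$.
\item If this condition holds and $E|Y|^{2k}/n^{k-1}=o(\CC_k(W))$, then
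\[
J_{st}(W)\sim\sum_{j=3}^k\frac{\|K_j(Y)\|^2}{(j-1)!\,n^{j-2}},\qquad D(W\|Z)\sim\sum_{j=3}^k\frac{\|K_j(Y)\|^2}{2\,j!\,n^{j-2}}.
\]
\end{enumerate}
\end{theorem}
\noindent{\it Proof}.
Here $L_{2k}=E|Y|^{2k}/n^{k-1}$ and $K_j(W)=n^{1-j/2}K_j(Y)$. The first assertion follows from Proposition \ref{prop:reg} and Corollary \ref{cor:crit}.

For the second, Theorem \ref{th:low} gives $J_{st}(W)\ge(1-o(1))\CC_k(W)$. Fix an integer $r\ge k$. Let $U_1,\dots,U_r$ be disjoint partial sums of $W$, each with $\lfloor n/r\rfloor$ terms. After normalisation, each has standardised Fisher information tending to zero, by Theorem \ref{th:up}. For an isotropic vector $V$, the matrix $J(V)-Id$ is positive semidefinite with trace $J_{st}(V)$. Hence $J(U_l)\preceq(r+o(1))Id$.

By \eqref{eq:prod}, $K_{j+1}(W)[\rho_W^{(j)}]$ is the conditional expectation, given $W$, of the average of
\[
K_{j+1}(W)[\rho_{U_{l_1}}\otimes\dots\otimes\rho_{U_{l_j}}]
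\]
over all $\binom rj$ sets $\{l_1,\dots,l_j\}$. The scores are independent and centered, so terms indexed by distinct sets are orthogonal, whether or not the sets have the same size. The sum in \eqref{eq:exp} therefore has second moment at most
\[
\sum_{j=2}^{k-1}\frac{(r+o(1))^j}{j!\binom rj}\cdot\frac{\|K_{j+1}(W)\|^2}{j!}.
\]
The remainder satisfies $E|\mathcal R|^2=o(\CC_k(W))$. Letting $n\to\infty$ and then $r\to\infty$ gives $J_{st}(W)\sim\CC_k(W)$.

Now fix $t\in(0,1)$. In law, $W_t$ is the normalised sum of copies of $Y_t=\sqrt t\,Y+\sqrt{1-t}\,Z$. We have $J(Y_t)\preceq tJ(Y)+(1-t)Id\preceq\kappa Id$. We also have $E|Y_t|^{2k}\le CE|Y|^{2k}$, because $E|Z|^{2k}\le Cd^k\le CE|Y|^{2k}$. Since $\CC_k(W_t)\ge t^k\CC_k(W)$, the result just proved applies to $W_t$. Thus
\[
\frac{J_{st}(W_t)-\CC_k(W_t)}{2t\,\CC_k(W)}\longrightarrow0 .
\]
For large $n$ this ratio is bounded uniformly in $t$, by \eqref{eq:facts} and $\CC_k(W_t)\le t\,\CC_k(W)$. Dominated convergence and de Bruijn's identity give
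\[
D(W\|Z)\sim\int_0^1\frac{\CC_k(W_t)}{2t}\,dt=\sum_{j=3}^k\frac{\|K_j(W)\|^2}{2\,j!},
\]
as claimed.
\qed

Suppose that $J(Y)\preceq\kappa Id$ and $E|Y|^{2k}=O(d^k)$, and that the first $k$ moments of $Y$ are those of $Z$. Theorem \ref{th:up} then gives $J_{st}(W)=O(d^k/n^{k-1})$. In particular, the central limit theorem holds for $d=o(n^{1/2})$ under the fourth moment bound. For symmetric $Y$ it holds for $d=o(n^{2/3})$ under the sixth moment bound.

Both exponents are sharp. Let $Y=(\sqrt d\,\xi e_\iota+Z)/\sqrt2$, where $e_\iota$ is a uniformly chosen coordinate vector and $\xi$ is an independent bounded standardised variable. Then $J(Y)\preceq2Id$ and $\|K_3(Y)\|^2=d^2(E\xi^3)^2/8$. If $\xi$ is a random sign, then $\|K_4(Y)\|^2\ge d(d-3)^2/16$. Theorem \ref{th:iid} with $k=4$ shows that convergence fails for $d\asymp n^{1/2}$ when $E\xi^3\ne0$, and for $d\asymp n^{2/3}$ when $\xi$ is a random sign.

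\begin{remark}[Optimality of the remainder]{\rm
Let $\xi$ have finite Fisher information and all moments. Suppose that its first $k$ moments are standard Gaussian and that its cumulant $\gamma_{k+1}$ is nonzero. A suitable smooth, compactly supported perturbation of the Gaussian density has these properties. Let the $d$ coordinates of $W$ be independent normalised sums of $r$ copies of $\xi$, so that $n=dr$. For large $r$ this sum is regular by Proposition \ref{prop:reg}. Moreover,
\[
\CC_k(W)=0,\qquad L_{2k}=d\,r^{1-k}E\xi^{2k},\qquad\|K_{k+1}(W)\|^2=d\,r^{1-k}\gamma_{k+1}^2.
\]
Apply Theorem \ref{th:low} at order $k+1$ to each coordinate. For large $r$ and every $d$, we find that $J_{st}(W)$ is at least a constant multiple of $L_{2k}$, with a constant depending only on $k$ and $\xi$. So the remainder in Theorem \ref{th:up} has the correct order.

Now take $d=r^{k-1}=n^{1-1/k}$. Then $L_{2k}$ is constant and $L_{2k+2}\to0$. Theorem \ref{th:low} at order $k+1$ keeps $d_{TV}(W,Z)$ away from zero. Hence the assumption $L_{2k}\to0$ in Corollary \ref{cor:crit} cannot be weakened to boundedness. In particular, no fixed number of cumulants suffices for all the ranges $d\le n^{1-\varepsilon}$. Our criterion does not cover the regime in which $d$ is proportional to $n$.
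}\end{remark}

\end{document}
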